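\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\rE}{{\rm E}}
\newcommand{\rI}{{\rm I}}
\newcommand{\rT}{{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\ul}{\underline{u}}
\newcommand{\uu}{\overline{u}}
\newcommand{\slo}{\underline{s}}
\newcommand{\shi}{\overline{s}}
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\newcommand{\proof}{\noindent{\sc Proof}.~}
\newtheorem{theo}{\bf\sffamily Theorem}
\newtheorem{prop}{\bf\sffamily Proposition}
\newtheorem{lemma}{\bf\sffamily Lemma}
\newtheorem{rem}{\bf\sffamily Remark}

\begin{document}
\title{\sffamily\bfseries Sharp conditions for monotone optimal controls in a nonlinear model of the Gate Control Theory of Pain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
We study the optimal control problem posed by G. D\'{\i}az and J.I. D\'{\i}az for the Britton--Skevington model of pain. Their single-switch theorem needs further hypotheses, and we find sharp ones. Suppose that the T-cell potential stays in $[m,M]\subset(0,\infty)$ and that the final cost has slope at most $M$ times the T-cell time constant. We compute a threshold $Q_*$ for the weight $Q$ of the control. If $Q<Q_*$, optimal controls exist and are nondecreasing, with no convexity or smoothness of the firing functions. If $Q>Q_*$, this fails for some network with the same bounds, time constants and feedback gain. For negative potentials we characterize the gains and time constants for which optimal controls are nonincreasing for all costs and all time-dependent inputs. In both regimes, under a chord condition which holds for proportional synaptic functions, optimal controls are bang-bang with at most one switch, and they are unique except for countably many $Q$.
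\end{abstract}

\section{Introduction and some preliminaries}

This paper deals with the optimal stimulation of the ``pain gate'' of R. Melzack and P.D. Wall \cite{MW}, in the mathematical form given to it by N.F. Britton and S.M. Skevington \cite{BS}. The excitatory, inhibitory and T-cell potentials satisfy
\begin{equation}
\left\{
\begin{array}{l}
\tau_\rE\dot V_\rE=-V_\rE+C_\rE+g_{s\rE}(u),\\[.05cm]
\tau_\rI\dot V_\rI=-V_\rI+C_\rI+G_\rT(V_\rT),\\[.05cm]
\tau_\rT\dot V_\rT=-V_\rT+C_\rT+G_\rE(V_\rE)-G_\rI(V_\rI)+g_{s\rT}(u),
\end{array}\right.
\label{eq:state}
\end{equation}
where $u(t)\in[\ul,\uu]$ is the firing frequency of the small fibers. G. D\'{\i}az and J.I. D\'{\i}az \cite{DD} proposed to minimize
\begin{equation}
\J(u)=\int_0^{t_f}\Big(\frac12V_\rT^2-Q\,g_{s\rT}(u)\Big)dt+S\big(V_\rT(t_f)\big),
\label{eq:cost}
\end{equation}
with $Q>0$ and $S$ increasing. Their main result \cite[Theorem 5]{DD} asserts that, if $\sup S'<\tau_\rT Q$ and a compatibility condition holds, the optimal control is unique and jumps exactly once, from $\ul$ to $\uu$.

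As printed in the arXiv version, that statement is not correct: for the functions used in \cite{DD} and a resting potential of $-70$, the optimal control can be constant for every $t_f$ (see Remarks \ref{rem:example} and \ref{rem:DD}). Our aim is to determine when a single switch does occur, and to treat as well final costs with $S'\ge\tau_\rT Q$.

Let $\Gamma$ be the product of the Lipschitz constants of $G_\rT$ and $G_\rI$. Assume first that $0<m\le V_\rT\le M$ for all controls and that $S'\le\tau_\rT M$. The relevant quantity is
\begin{equation}
Q_*=\min\Big\{\frac{(1+\omega)\,m}{1+\Gamma}-\omega M,\ \frac{\tau_\rE}{\tau_\rT}\,m\Big\},
\label{eq:Qstar}
\end{equation}
where $\omega\ge0$ is the explicit function of $\Gamma$ and $\tau_\rI/\tau_\rT$ given in \eqref{eq:omega}. For $\tau_\rI=\tau_\rT$ it equals $\sqrt\Gamma\,e^{-\pi/(2\sqrt\Gamma)}$. We prove the following.
\begin{itemize}
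\item If $Q<Q_*$, optimal controls exist and all of them are nondecreasing, however strong the excitatory pathway is. Under a chord condition on $(g_{s\rT},g_{s\rE})$ they are bang-bang, and we bound the switching time from both sides.
\item Under the chord condition, the optimal control is unique for all but countably many $Q<Q_*$. Exceptional values do occur. Additional convexity and curvature assumptions exclude them.
\item The threshold is exact. For each $Q>Q_*$ there is an autonomous network with the same $\Gamma,m,M$ and time constants, and a final cost with $S'<\tau_\rT Q$, for which no optimal control is monotone.
\end{itemize}
For negative potentials, which is the physiological case, we give two sets of conditions under which optimal controls are nonincreasing, with the same conclusions on the bang-bang property and on uniqueness outside a countable set. One of them does not involve the cost, and it is necessary and sufficient when all costs and all time-dependent inputs are allowed. The other is only sufficient, but it admits equal time constants. Potentials which change sign are not treated.

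The only earlier work on this control problem that we know of is \cite{DD}. Structural results for monotone control systems are obtained in \cite{DCH,TDJ}, but the negative feedback loop keeps \eqref{eq:state} out of that class. Our method is to regard the adjoint equation as a linear system with unknown bounded coefficients and to find its worst case. This idea comes from the stability theory of planar switched systems \cite{ML,BB}. We pass from the adjoint equation to the control by the single crossing argument of Milgrom and Shannon \cite{MS}. Existence is obtained by the classical device of applying the maximum principle to the relaxed problem (see, e.g., \cite{RRR}).

Section \ref{sec:model} collects the assumptions. Section \ref{sec:costates} studies the co-states. The theorems on existence, structure and uniqueness are in Section \ref{sec:control}, and their sharpness is shown in Section \ref{sec:sharp}.

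\section{On the model and the assumptions}
\label{sec:model}

By a \emph{network} we mean the system \eqref{eq:state} on $[0,t_f]$, with a given initial state, $\tau_\rE,\tau_\rI,\tau_\rT>0$, $\ul<\uu$, and the following properties.
\begin{itemize}
\item $G_\rT,G_\rI,G_\rE$ are nondecreasing and Lipschitz continuous, with positive constants $a,b,c$ respectively. Corners at the firing thresholds are allowed.
\item $C_\rE\in\R$ and $C_\rI,C_\rT\in L^\infty(0,t_f)$. These terms contain the resting potentials and the large-fiber and cognitive inputs. The network is \emph{autonomous} if they are constant, as in \cite{DD}.
\item $g_{s\rT}$ is continuous and strictly increasing, and for some $\kappa>0$
$$
k(u,u')\doteq\frac{g_{s\rE}(u')-g_{s\rE}(u)}{g_{s\rT}(u')-g_{s\rT}(u)}\in[0,\kappa],\qquad u\ne u'\ \hbox{in }[\ul,\uu].
$$
\end{itemize}
Controls are measurable, and are identified when they agree almost everywhere. We always assume $S\in\mathcal C^1(\R)$ and $0<\slo\le S'/\tau_\rT\le\shi$. We put
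$$
\Gamma=ab,\qquad\gamma=\kappa c,\qquad\rho=\tau_\rI/\tau_\rT,\qquad\delta=\tau_\rT/\tau_\rE .
$$
The constants $a,b,c,\kappa$ are only upper bounds, so $\Gamma$ and $\gamma$ may be enlarged. The \emph{chord condition} is
\begin{equation}
g_{s\rE}(u)-g_{s\rE}(\ul)\ge k(\ul,\uu)\big(g_{s\rT}(u)-g_{s\rT}(\ul)\big),\qquad u\in[\ul,\uu].
\tag{C}
\end{equation}
It holds with equality if $g_{s\rE}$ and $g_{s\rT}$ are proportional, as in the examples of \cite{DD}.

Throughout the paper we suppose that, for some $\sigma\in\{1,-1\}$ and $0<m<M$,
\begin{equation}
m\le\sigma V_\rT(t)\le M\qquad\hbox{for all $t\in[0,t_f]$ and all controls.}
\label{eq:range}
\end{equation}
This can be checked on the data. It is enough that $V_\rT(0)$ and all the values of $C_\rT+G_\rE-G_\rI+g_{s\rT}$ belong to $\sigma[m,M]$.

Let $D(p)=\rho(p+\Gamma)-p(1-p)$. This quadratic is positive on $[-\Gamma,0]$ and at $p=1$. It vanishes in $(0,1)$ exactly when
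\begin{equation}
\rho<1\quad\hbox{and}\quad4\rho\Gamma\le(1-\rho)^2 .
\label{eq:node}
\end{equation}
In that case we call $p_*$ its larger root and set $\omega=0$. Otherwise we set
\begin{equation}
\omega=\Gamma\exp\Big(-\int_{-\Gamma}^1\frac{1-p}{D(p)}\,dp\Big).
\label{eq:omega}
\end{equation}
For $\rho=1$ the integral is $\pi/(2\sqrt\Gamma)+\frac12\ln\Gamma$. We also write
$$
\xi=\frac m{1+\Gamma},\qquad L(Y)=\xi-\omega(Y-\xi),\qquad\chi=\delta^{1/(1-\delta)}\quad(\chi=1/e\hbox{ if }\delta=1).
$$
Thus $\chi<1$ and $Q_*=\min\{L(M),m/\delta\}$. With the notation $r_\pm=\max\{\pm r,0\}$, our three alternative hypotheses are:
\begin{itemize}
\item[(H1)] $\sigma=1$, \ $\shi\le M$ \ and \ $Q<Q_*$.
\item[(H2)] $\sigma=-1$, \ $\gamma\delta Q<Q+m$ \ and \ $L(M+\Gamma\shi)>(\gamma\chi\shi-Q)_+$.
\item[(H3)] $\sigma=-1$, \ \eqref{eq:node} holds, \ $\gamma\delta\le1$ \ and \ $\delta\ge1+\Gamma/p_*$.
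\end{itemize}
Since $Q_*<M$, the condition $\shi\le M$ in (H1) is weaker than the condition $\shi<Q$ of \cite{DD}.

\begin{rem}\rm\label{rem:example}
In the family of \cite[Remark 2]{DD}, take equal time constants, initial and resting potentials $-70$, all synaptic functions equal to $40\tanh$, and
$$
G_\rT(V)=G_\rI(V)=G_\rE(V)=40\tanh\big((V+55)_+/70\big).
$$
Let the frequencies of the small and large fibers lie in $[0,\frac12]$. Since $40\tanh\frac12<18.5$, we have $-70\le C_\rT\le-51.5$ and $G_\rE(V_\rE)\le2$. So \eqref{eq:range} holds with $\sigma=-1$, $m=30$, $M=110$. Moreover $\Gamma=16/49$, $\gamma=4/7$ and $\omega<0.037$. If $\shi\le80$, then $L(M+\Gamma\shi)>18$ and $\gamma\chi\shi<17$. Hence (H2) and (C) hold for every $Q>0$ and every $t_f$. If all potentials and thresholds are raised by $140$, then \eqref{eq:range} holds with $\sigma=1$ and the same $m,M$, and $Q_*>19$.\fin
\end{rem}

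\section{Dynamics of the co-states of the control problem}
\label{sec:costates}

Let $\mathcal K$ be the convex hull of the curve $\{(g_{s\rT}(u),g_{s\rE}(u)):\ul\le u\le\uu\}$. A \emph{relaxed control} is a measurable map $U=(w,v):[0,t_f]\to\mathcal K$, which replaces $(g_{s\rT}(u),g_{s\rE}(u))$ in \eqref{eq:state} and \eqref{eq:cost}. Relaxed controls form a convex, weakly compact subset of $L^2$, in which the ordinary ones are weakly dense. Since $U$ enters additively, the Ascoli--Arzel\`a Theorem and uniqueness for \eqref{eq:state} show that weak convergence of controls implies uniform convergence of states and convergence of costs. Hence a relaxed minimizer exists, its cost is $\inf_u\J(u)$, and \eqref{eq:range} holds for relaxed controls.

We need the following case of the nonsmooth maximum principle \cite{Cl}. We include a short proof by the penalization method of \cite{Ba}.

\begin{lemma}[Maximum principle]\label{lem:pmp}
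Let $U^*$ be a relaxed minimizer with state $V^*$. There are measurable functions $d_\rT,d_\rI,d_\rE$, with values in $[0,a]$, $[0,b]$, $[0,c]$, such that, for the solution of
\begin{equation}
\left\{
\begin{array}{ll}
-\tau_\rT\dot\lambda_\rT=-\lambda_\rT+V_\rT^*+d_\rT\lambda_\rI,\quad&\lambda_\rT(t_f)=S'(V^*_\rT(t_f))/\tau_\rT,\\[.05cm]
-\tau_\rI\dot\lambda_\rI=-\lambda_\rI-d_\rI\lambda_\rT,&\lambda_\rI(t_f)=0,\\[.05cm]
-\tau_\rE\dot\lambda_\rE=-\lambda_\rE+d_\rE\lambda_\rT,&\lambda_\rE(t_f)=0,
\end{array}\right.
\label{eq:adjoint}
\end{equation}
the point $U^*(t)$ minimizes $(\lambda_\rT(t)-Q)w+\lambda_\rE(t)v$ over $\mathcal K$ for almost every $t$. If $G_j$ is $\mathcal C^1$ near the range of $V_j^*$, then $d_j=G_j'(V_j^*)$.
\end{lemma}
\proof Suppose first that the $G_j$ are $\mathcal C^1$. Let $U^*,U$ be any two relaxed controls, let $d_j=G_j'(V_j^*)$, and denote increments from $U^*$ to $U$ by $\Delta$. Integrating the derivative of $\sum_j\tau_j\lambda_j\Delta V_j$ gives
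\begin{equation}
\begin{aligned}
\J(U)-\J(U^*)={}&\int_0^{t_f}\big[(\lambda_\rT-Q)\Delta w+\lambda_\rE\Delta v\big]dt\\
&+\int_0^{t_f}\Big[\tfrac12(\Delta V_\rT)^2+\lambda_\rI R_\rT+\lambda_\rT(R_\rE-R_\rI)\Big]dt+R_S .
\end{aligned}
\label{eq:increment}
\end{equation}
Here $R_j=G_j(V_j)-G_j(V_j^*)-d_j\Delta V_j$, and $R_S$ is the analogous remainder of $S$. The first integral is therefore the directional derivative of $\J$.

In the general case, let $G_j^n$ be mollifications of $G_j$. They are nondecreasing, they have the same Lipschitz bounds, and the corresponding costs $\J_n$ converge to $\J$ uniformly. Let $U_n$ minimize $\J_n(U)+\|U-U^*\|_{L^2}^2$. Then
$$
\J(U_n)+\|U_n-U^*\|_{L^2}^2\le\J(U^*)+o(1),
$$
so $U_n\to U^*$ in $L^2$. If $\lambda^n$ is the co-state of $U_n$, then for every $U$
$$
\int_0^{t_f}\big[(\lambda^n_\rT-Q)(w-w_n)+\lambda^n_\rE(v-v_n)\big]dt+2\langle U_n-U^*,U-U_n\rangle_{L^2}\ge0 .
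$$
Along a subsequence, $(G_j^n)'(V_j^n)$ converges weakly$^*$ to some $d_j$, and $\lambda^n$ converges uniformly to the solution of \eqref{eq:adjoint}. The limit inequality holds for every $U$, which gives the pointwise condition. The last assertion follows from the locally uniform convergence of $(G_j^n)'$.\fin

For $k\in[0,\kappa]$ we introduce the backward time and the variables
$$
r=\frac{t_f-t}{\tau_\rT},\qquad x=\sigma\lambda_\rT,\qquad y=-\frac{\sigma\lambda_\rI}{b},\qquad z=\sigma k\lambda_\rE .
$$
With $'=d/dr$, system \eqref{eq:adjoint} becomes
\begin{equation}
x'=T-x-\Gamma\alpha y,\qquad\rho y'=\beta x-y,\qquad z'=\delta(\vartheta x-z),
\label{eq:xyz}
\end{equation}
with $\sigma x(0)\in[\slo,\shi]$ and $y(0)=z(0)=0$. The coefficients are
$$
T=\sigma V_\rT^*\in[m,M],\quad\alpha=d_\rT/a\in[0,1],\quad\beta=d_\rI/b\in[0,1],\quad\vartheta=kd_\rE\in[0,\gamma].
$$
The \emph{switching function} is $\psi=\psi_k=x+z-\sigma Q$. Almost everywhere,
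\begin{equation}
x'\ge F\doteq m-x-\Gamma y_+,\qquad\psi'\ge F_1\doteq F-\delta(\gamma x_-+z).
\label{eq:minorants}
\end{equation}
The functions $F$ and $F_1$ are continuous. So $x$ is strictly increasing near any point where $F>0$, and $\psi$ is strictly increasing near any point where $F_1>0$.

The next lemma measures how far the inhibitory loop can push $x$ down.

\begin{lemma}[Undershoot estimate]\label{lem:under}
Let $Y\ge m$. Assume that $0\le x\le Y$ on $[r_0,r_1]$ and that $y(r_0)\le x(r_0)$. If $x(r_1)<L(Y)$, then $F(r_1)>0$.
\end{lemma}
\proof Suppose that $F(r_1)\le0$. Since $x(r_1)<L(Y)\le\xi$, we get $y(r_1)>\xi>x(r_1)$. Let $r_2\in[r_0,r_1)$ be the last time at which $x=y$. On $[r_2,r_1]$ we have $\rho y'\le x-y\le0$. Hence $\eta=y-\xi$ is positive there, and $\eta(r_2)\le Y-\xi$. The function $p=(x-\xi)/\eta$ satisfies $p\le1$, $p(r_2)=1$, $p(r_1)\le-\Gamma$, and
\begin{equation}
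x'\ge-\eta(p+\Gamma),\qquad\rho y'\le-\eta(1-p).
\label{eq:two}
\end{equation}
Define
$$
\Psi(p)=-p\quad(p\le-\Gamma),\qquad\Psi(p)=\Gamma\exp\Big(-\int_{-\Gamma}^p\frac{1-q}{D(q)}\,dq\Big)\quad(-\Gamma\le p\le1).
$$
In case \eqref{eq:node} the integral diverges at the first root of $D$, and we put $\Psi=0$ from that root on. In all cases $\Psi$ is continuous, it is $\mathcal C^1$ where it is positive, and $\Psi(1)=\omega$.

Let $N=\eta\Psi(p)$. Where $N>0$ we have $N'=\Psi'(p)x'+(\Psi(p)-p\Psi'(p))y'$. For $p\le-\Gamma$ this equals $-x'$, which is nonpositive by \eqref{eq:two}. For $p>-\Gamma$, again by \eqref{eq:two},
$$
N'=\frac{\Psi(p)}{D(p)}\big[-(1-p)x'+(p+\Gamma)\rho y'\big]\le0 .
$$
As $N$ is continuous and nonnegative, it is nonincreasing on $[r_2,r_1]$. Therefore
$$
\xi-x(r_1)=N(r_1)\le N(r_2)\le\omega(Y-\xi),
$$
which contradicts $x(r_1)<L(Y)$.\fin

\begin{prop}[Single crossing]\label{prop:cross}
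Assume one of {\rm(H1)}, {\rm(H2)}, {\rm(H3)}, and let $k\in[0,\kappa]$. If $\psi_k(r)\ge0$, then $\psi_k(\tilde r)>0$ for all $\tilde r>r$.
\end{prop}
\proof It suffices to show that $F_1>0$ at every zero of $\psi$.

\smallskip\noindent
a) {\sc Positive potentials}. Here $0<Q<L(M)\le\xi$. Up to a first zero of $x$ we have $y\ge0$, and hence $x\le M$. By Lemma \ref{lem:under}, $x$ would be strictly increasing near that zero, which is impossible. Thus
\begin{equation}
0<x\le M,\qquad0\le y\le M,\qquad\lambda_\rE\ge0,\qquad z\ge0 .
\label{eq:signs}
\end{equation}
By the same lemma, $x$ is strictly increasing on each component of $\{x<L(M)\}$. So this set is empty or an initial interval. On it, the monotonicity of $x$ and \eqref{eq:xyz} give
\begin{equation}
y\le x,\qquad z\le\gamma x,\qquad F\ge m-(1+\Gamma)x .
\label{eq:first}
\end{equation}
At a zero of $\psi$ we have $x=Q-z\in[0,Q]$, whence
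$$
F_1\ge m-(1+\Gamma)x-\delta(Q-x).
$$
The right-hand side is affine in $x$. It is positive at $x=0$ since $\delta Q<m$, and at $x=Q$ since $Q<\xi$.

\smallskip\noindent
b) {\sc Negative potentials}. Put $Y=M+\Gamma\shi$. Both (H2) and (H3) imply $L(Y)>0$ and $\gamma\delta Q<Q+m$. Let $r_0$ be the first zero of $x$. If there is none, the estimates for $r\le r_0$ apply to the whole interval.

For $r\le r_0$ we have $y\le0$, $z\le0$ and $x'\ge m-x$. It follows that
\begin{equation}
x\ge m-(m+\shi)e^{-r}\ge-\shi e^{-r},\qquad y\ge-\shi,\qquad z\ge-\gamma\chi\shi .
\label{eq:phase1}
\end{equation}
For the last bound we used that $\chi$ is the maximum of the solution of $Z'=\delta(e^{-r}-Z)$, $Z(0)=0$. At a zero of $\psi$ in this range, $x=-Q-z\in[-Q,0]$ and
$$
F_1=m-x+\gamma\delta x+\delta(Q+x).
$$
This affine function is positive at $x=0$ and at $x=-Q$.

Since $F(r_0)=m$, the function $x$ is positive just after $r_0$. While it stays nonnegative we have $y\ge-\shi$, and so $x\le Y$. Lemma \ref{lem:under} excludes a second zero of $x$. Therefore
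\begin{equation}
x>0,\qquad z\ge-\gamma\chi\shi\,e^{-\delta(r-r_0)}\qquad\hbox{for }r>r_0 .
\label{eq:phase2}
\end{equation}
At a zero of $\psi$ in this range, $F_1=F+\delta(Q+x)$. Under (H2) we have $x=-z-Q\le\gamma\chi\shi-Q<L(Y)$ at that point. So $F>0$ by Lemma \ref{lem:under}, and $F_1>0$.

Under (H3), let $\zeta=x-p_*y$. Each component of $\{y>0\}$ lies in $\{r>r_0\}$, and $\zeta\ge0$ at its left end. On that component,
$$
\zeta'\ge m-\Big(1+\frac{p_*}\rho\Big)\zeta-\frac{D(p_*)}\rho\,y=m-\Big(1+\frac{p_*}\rho\Big)\zeta ,
$$
so $\zeta$ stays nonnegative. Hence $y_+\le x/p_*$ for $r>r_0$. At a zero of $\psi$ we get
$$
F_1\ge m+\delta Q+\big(\delta-1-\Gamma/p_*\big)x>0 .
$$
\fin

\section{The optimal control problem}
\label{sec:control}

\begin{theo}[Existence and structure of the optimal controls]\label{th:structure}
Under any of {\rm(H1)}, {\rm(H2)}, {\rm(H3)} an optimal control exists. Every optimal control is nondecreasing under {\rm(H1)}, and nonincreasing under {\rm(H2)} or {\rm(H3)}. If {\rm(C)} also holds, every optimal control takes only the values $\ul$ and $\uu$, and so it has at most one switch.
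\end{theo}
\proof Let $U^*$ be any relaxed minimizer, with the co-state of Lemma \ref{lem:pmp}. Put
$$
H(t,u)=(\lambda_\rT(t)-Q)g_{s\rT}(u)+\lambda_\rE(t)g_{s\rE}(u),
$$
and let $\mathcal M(t)$ be the set of minimizers of $H(t,\cdot)$ in $[\ul,\uu]$. For $u\ne\tilde u$ and $k=k(u,\tilde u)$,
\begin{equation}
H(t,\tilde u)-H(t,u)=\sigma\psi_k(r)\big(g_{s\rT}(\tilde u)-g_{s\rT}(u)\big).
\label{eq:Hdiff}
\end{equation}
Let $\tilde t<t$, so that $\tilde r>r$, and let $u\in\mathcal M(t)$, $\tilde u\in\mathcal M(\tilde t)$. If $\sigma\tilde u>\sigma u$, then \eqref{eq:Hdiff} gives $\psi_k(r)\ge0\ge\psi_k(\tilde r)$, contrary to Proposition \ref{prop:cross}. Hence $\sigma\tilde u\le\sigma u$.

In particular, the open intervals $(\min\mathcal M(t),\max\mathcal M(t))$ are pairwise disjoint. So $\mathcal M(t)=\{u^*(t)\}$ for all but countably many $t$, with $\sigma u^*$ nondecreasing. At these times the only minimizer over $\mathcal K$ is $(g_{s\rT}(u^*(t)),g_{s\rE}(u^*(t)))$. Thus $U^*$ is the ordinary control $u^*$, which proves existence. Every optimal control is a relaxed minimizer, so monotonicity follows as well.

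Assume (C). If $\lambda_\rE(t)\ge0$, each value $H(t,u)$ is at least a convex combination of $H(t,\ul)$ and $H(t,\uu)$, so $\mathcal M(t)$ contains an endpoint. If $\lambda_\rE(t)<0$, then $\sigma=-1$ by \eqref{eq:signs}, and $r>r_0$ by \eqref{eq:adjoint}. In that case $x>0$ and $z\ge0$, so all the $\psi_k(r)$ are positive and $\mathcal M(t)=\{\uu\}$.\fin

\begin{theo}[Location of the switching time]\label{th:time}
Let $u^*$ be an optimal control.

\noindent{\rm a)} Assume {\rm(H1)}. If $\slo\ge Q$, then $u^*\equiv\ul$. If $\shi<Q$, then $u^*=\ul$ for $t<t_f-\ell_1$ and $u^*=\uu$ for $t>t_f-\ell_0$, where
$$
\ell_0=\tau_\rT\ln\frac{M_1-\shi}{M_1-Q},\qquad\ell_1=\frac{\tau_\rT}{1+\Gamma}\ln\frac{\xi-\slo}{\xi-Q},\qquad M_1=M+\max\{1,\delta\}\gamma Q .
$$
If moreover {\rm(C)} holds and $t_f>\ell_1$, there is exactly one switch, at a time $t_*\in[t_f-\ell_1,t_f-\ell_0]$.

\noindent{\rm b)} Assume {\rm(H2)} or {\rm(H3)}. If $\shi\le Q$, then $u^*\equiv\uu$. If $\slo>Q$, then $u^*=\ul$ near $t_f$. In every case $u^*=\uu$ for
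$$
t<t_f-\tau_\rT\ln(1+\shi/m)-\tau_\rE\big(\ln(\gamma\shi/Q)\big)_+ .
$$
\end{theo}
\proof By \eqref{eq:Hdiff}, $u^*=\ul$ where all the $\sigma\psi_k$ are positive, and $u^*=\uu$ where they are all negative. In the two cases with a constant control we have $\psi_k(0)\ge0$, and Proposition \ref{prop:cross} applies.

a) Let $\shi<Q$. If $x(r)\le Q$, then \eqref{eq:first} holds on $[0,r]$ and gives
$$
Q\ge x(r)\ge\xi-(\xi-\slo)e^{-(1+\Gamma)r},
$$
that is, $\tau_\rT r\le\ell_1$. So $\psi_k\ge x-Q>0$ when $\tau_\rT r>\ell_1$. On the other hand, up to the first zero of $\psi_k$ we have $x\le Q$ and $0\le z\le\gamma x$. Hence
$$
(x+z)'\le M-(x+z)+(1-\delta)z+\gamma\delta x\le M_1-(x+z).
$$
Thus $x+z\le M_1-(M_1-\shi)e^{-r}$ up to that zero, and $\psi_k<0$ when $\tau_\rT r<\ell_0$.

b) If $\slo>Q$, then $\psi_k<0$ near $r=0$, uniformly in $k\in[0,\kappa]$. By \eqref{eq:phase1}, $x$ cannot remain negative beyond $r=\ln(1+\shi/m)$. By \eqref{eq:phase2}, $\psi_k>0$ as soon as $r>r_0$ and $\gamma\shi e^{-\delta(r-r_0)}\le Q$.\fin

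\begin{rem}\rm
Condition (C) cannot be dropped. Assume (H1), $\shi<Q$ and $t_f>\ell_1$, and let $G_\rE$ be $\mathcal C^1$ with $G_\rE'>0$ near the values of $V_\rE$. Then $\lambda_\rE>0$ on $[0,t_f)$. A bang-bang optimal control must switch at some $t_*\in(0,t_f)$. By continuity both $\ul$ and $\uu$ minimize $H(t_*,\cdot)$, and this is inequality (C).\fin
\end{rem}

\begin{rem}\rm\label{rem:DD}
When $\shi<Q$, the remaining hypotheses of \cite[Theorem 5]{DD} hold for every sufficiently large value of the auxiliary constant $K$ used there. That theorem would therefore give an interior switch for the first network of Remark \ref{rem:example}, whereas $u^*\equiv\uu$ by Theorem \ref{th:time}. The discrepancy has two sources. The adjoint system in \cite{DD} does not use the transposed Jacobian, which makes the excitatory co-state vanish. Also, the inequality $\tau_\rT\dot P_\rT>P_\rT+K$ for the co-state is not preserved when $K$ is increased.\fin
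\end{rem}

\begin{theo}[Uniqueness of the optimal control]\label{th:unique}
Fix a network satisfying \eqref{eq:range}.

\noindent{\rm a)} Assume {\rm(C)} and fix $S$. Let $\mathcal Q$ be the set of $Q>0$ for which one of {\rm(H1)}--{\rm(H3)} holds. The optimal control is unique for all but countably many $Q\in\mathcal Q$, and the time it spends at $\uu$ is nondecreasing in $Q$.

\noindent{\rm b)} Assume {\rm(H1)} and let $S$ be convex. Suppose that, on open intervals containing all the values of the respective potentials, $G_\rE$ is $\mathcal C^1$ and convex, $G_\rI$ is $\mathcal C^1$ and concave, and $G_\rT$ is $\mathcal C^2$ with $bMG_\rT''\le1$. Then the optimal control is unique.

\noindent{\rm c)} If $\sigma=1$ and $0<Q<Q_*$, there is a smooth $S$ with $0<\slo\le\shi<Q$ for which there are at least two optimal controls.
\end{theo}
\proof a) Let $u_1,u_2$ be optimal for $Q_1<Q_2$ in $\mathcal Q$. Adding the two optimality inequalities gives $\int g_{s\rT}(u_1)\,dt\le\int g_{s\rT}(u_2)\,dt$. By Theorem \ref{th:structure}, this says that $u_1$ spends no more time at $\uu$ than $u_2$ does, and this time determines the control. To each $Q$ with two optimal controls we assign the open interval between their two times. These intervals are disjoint, so there are at most countably many.

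b) Apply \eqref{eq:increment} to an optimal $u^*$ and any $u$. We have $R_S\ge0$, $R_\rE\ge0$, $R_\rI\le0$ and $R_\rT\le(\Delta V_\rT)^2/(2bM)$. By \eqref{eq:signs}, $\lambda_\rT>0$ and $-bM\le\lambda_\rI\le0$. So the second line of \eqref{eq:increment} is nonnegative. The first integral is positive unless $u=u^*$, because $\mathcal M(t)=\{u^*(t)\}$ almost everywhere.

c) Let $S_1(V)=\tau_\rT s_1V$ and $S_2(V)=\tau_\rT s_2V+e_0$, with $0<s_2<s_1<Q$. Take $s_1$ so close to $Q$ that the number $\ell_1$ for $S_1$ is smaller than both $t_f$ and the number $\ell_0$ for $S_2$. By Theorem \ref{th:time}, no control is optimal for both costs. Choose the constant $e_0$ so that the two minimum values coincide, and let $u_1,u_2$ be respective minimizers. Both are optimal for $S_0=\min\{S_1,S_2\}$. Neither of their final potentials is at the corner of $S_0$, since that control would be optimal for both costs.

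Now convolve $S_0$ with an even mollifier of small width $\varepsilon$. This changes it only near the corner, and by at most $C\varepsilon$. Add $C\varepsilon$ times a fixed nonnegative cut-off function which equals $1$ near the corner and vanishes at the two final potentials. The resulting smooth function satisfies $S\ge S_0$, with equality at those two points. So $u_1$ and $u_2$ remain optimal. For small $\varepsilon$, the values of $S'/\tau_\rT$ lie in a compact subset of $(0,Q)$.\fin

\section{On the sharpness of the assumptions}
\label{sec:sharp}

In Section \ref{sec:costates} the coefficients of \eqref{eq:xyz} were treated as arbitrary. The next lemma shows that the relevant worst cases are approached by actual networks.

\begin{lemma}[Realization]\label{lem:real}
Fix the time constants, $\Gamma$, $Q$, $t_f$ and a linear $S$. Let $W\in\mathcal C^\infty([0,t_f])$ with $\sigma W>0$, let $A:\R\to(0,1]$ be continuous, and let $\theta\in\mathcal C([0,t_f])$ be either positive or identically zero. Let $\overline\psi$ be the switching function of \eqref{eq:xyz} with $T=\sigma W$, $\alpha=A(W)$, $\beta=1$ and $\vartheta=\theta$.

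Then there are networks, indexed by $\varepsilon>0$, with $ab=\Gamma$, with $\gamma\le\max\theta$ if $\theta>0$ and $\gamma=O(\varepsilon)$ if $\theta\equiv0$, and with the following properties. The slope $k(u,u')$ is a constant $k$, and optimal controls exist. As $\varepsilon\to0$, $V_\rT\to W$ uniformly over all times and controls, and $\psi_k\to\overline\psi$ uniformly over all times and optimal controls. The networks are autonomous if $\theta\equiv0$ or if $W$ is constant.
\end{lemma}
\proof Take $[\ul,\uu]=[1,1+\varepsilon^2]$, $g_{s\rT}(u)=u$, $C_\rE=0$, $C_\rI=B$, and
$$
G_\rI(V)=V,\qquad G_\rT(V)=\Gamma\int_{W(0)}^VA,\qquad(V_\rE,V_\rI,V_\rT)(0)=(0,0,W(0)).
$$
Let $E(t)=1-e^{-t/\tau_\rE}$, let $I$ solve $\tau_\rI\dot I=-I+B+G_\rT(W)$ with $I(0)=0$, and put $\Phi=\tau_\rT\dot W+W+I-1$.

If $\theta>0$, take $B=0$, $C_\rT=\Phi$, $g_{s\rE}(u)=1+(u-1)/\varepsilon$ and $G_\rE=\varepsilon G$. Here $G'(E(t))=\theta(t)$, and $G'$ is continued by constants outside the range of $E$. If $W$ is constant, so is $\Phi$.

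If $\theta\equiv0$, note that $B$ contributes the term $B(1-e^{-t/\tau_\rI})$ to $\Phi$. Fix $B$ so large that $\dot\Phi>0$ on $[0,t_f]$. Take $C_\rT=0$ and $g_{s\rE}(u)=1+\varepsilon(u-1)$, and define the increasing $\mathcal C^1$ function $G_\rE$ by $G_\rE(E(t))=\Phi(t)$, continued affinely.

In both cases $(E,I,W)$ solves \eqref{eq:state} up to an error $O(\varepsilon)$, for every control. The Lipschitz constants with respect to the state stay bounded, so the states converge uniformly to $(E,I,W)$. By the last assertion of Lemma \ref{lem:pmp}, the coefficients of \eqref{eq:xyz} converge uniformly to the prescribed ones, and so $\psi_k\to\overline\psi$. Finally, the curve $(g_{s\rT},g_{s\rE})$ is a segment. Hence every relaxed control is ordinary, and optimal controls exist.\fin

\begin{theo}[Sharpness]\label{th:sharp}
Fix the time constants and $\Gamma>0$.

\noindent{\rm a)} Let $0<m<M$ and $Q>\max\{Q_*,0\}$. There are a horizon $t_f$, an autonomous network with these constants which satisfies {\rm(C)} and \eqref{eq:range} with $\sigma=1$, and a linear $S$ with $\shi<\min\{Q,M\}$, such that optimal controls exist and none is monotone. If $L(M)<Q<M$, they can be chosen so that every optimal control alternates between $\ul$ and $\uu$ at least a prescribed number of times.

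\noindent{\rm b)} Fix also $\gamma>0$. Optimal controls are nonincreasing for all networks with these constants and negative potential $V_\rT$, autonomous or not, and for all $Q$, $S$, $t_f$, if and only if
$$
\tau_\rI<\tau_\rT,\qquad\Gamma\le\frac{(\tau_\rT-\tau_\rI)^2}{4\tau_\rI\tau_\rT},\qquad\gamma\le\frac{\tau_\rE}{\tau_\rT}\le\frac{p_*}{p_*+\Gamma}.
$$
Here negative potential means \eqref{eq:range} with $\sigma=-1$, for some $m$ and $M$.
\end{theo}
\proof Each construction gives piecewise constant coefficients in \eqref{eq:xyz}, with $\beta=1$, for which $\psi$ has prescribed strict signs at finitely many points. These signs survive small $L^1$ perturbations of the coefficients, so we may pass to coefficients admitted in Lemma \ref{lem:real}. For small $\varepsilon$, every optimal control then equals $\ul$ near the points where $\sigma\psi>0$, and $\uu$ near those where $\sigma\psi<0$.

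\smallskip\noindent
{\sc Step 1: $L(M)<\sigma Q<M$}. Choose $m<m'<M'<M$ such that $\xi'=m'/(1+\Gamma)$ satisfies
$$
\xi'-\omega(M'-\xi')<\sigma Q<M'.
$$
Take $\vartheta=0$ and any admissible $x(0)$. We alternate \emph{high} phases, with $(T,\alpha)=(M',0)$, and \emph{low} phases, with $(T,\alpha)=(m',1)$. In a high phase, $(x,y)$ tends to $(M',M')$ from any starting point.

In a low phase starting at $(M',M')$, put $\eta=y-\xi'$ and $p=(x-\xi')/\eta$. Initially $p=1$, and
$$
\rho p'=-D(p),\qquad\rho\eta'=-(1-p)\eta .
$$
If $\omega>0$, then $p$ reaches $-\Gamma$ in finite time, and at that time $x=\xi'-\omega(M'-\xi')$ by \eqref{eq:omega}. If $\omega=0$, we use instead that $x\to\xi'$, because the planar system has negative trace and positive determinant. In both cases $x<\sigma Q$ after a finite time.

Taking each high phase long enough, we obtain as many changes of sign of $\psi=x-\sigma Q$ as we wish. We apply Lemma \ref{lem:real} with $\theta\equiv0$, with $\sigma W$ a smoothing of $T$ with values in $[m',M']$, and with $A(m')=1$ and $A(M')$ small. The resulting network is autonomous and satisfies \eqref{eq:range}.

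\smallskip\noindent
{\sc Step 2: $\sigma=1$ and $m<Q\max\{1,\delta\}$}. Choose $m'\in(m,M)$ with $m'<Q\max\{1,\delta\}$. Take $T=m'$, $\alpha=0$ and $x(0)=s>0$ small, so that $x=m'+(s-m')e^{-r}$. The function
$$
Z(r)=x(r)+(Q-s)e^{-\delta r}-Q
$$
satisfies $Z(0)=0$, $Z'(0)=m'-s-\delta(Q-s)$ and $Z(\infty)=m'-Q$. One of the last two numbers is negative, so $Z(r_1)<0$ for some $r_1>0$. Choose $z_0>Q-s$ with $x(r_1)+z_0e^{-\delta r_1}<Q$.

Let $\vartheta=z_0/(\delta sh)$ on $[0,h]$ and $\vartheta=0$ afterwards. As $h\to0$ we have $z(h)\to z_0$. Hence, for small $h$,
$$
\psi(0)<0,\qquad\psi(h)>0,\qquad\psi(r_1)<0 .
$$
We apply Lemma \ref{lem:real} with $W\equiv m'$, with $A$ a small constant, and with $\theta$ a positive continuous approximation of $\vartheta$. The network is again autonomous.

If $Q>Q_*$ and Step 2 does not apply, then $L(M)<Q\le m<M$ and Step 1 applies. This proves a).

\smallskip\noindent
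{\sc Step 3: proof of} b). The displayed conditions are those of (H3), so they are sufficient by Theorem \ref{th:structure}. For necessity, let $\sigma=-1$. It is enough to make $\psi$ positive at some $r$ and negative at a larger one.

If \eqref{eq:node} fails, then $\omega>0$. For $M/m$ large we have $L(M)<0$, and Step 1 applies with any $Q\in(0,-L(M))$.

If $\gamma\delta>1$, take $Q=1$, $\alpha=0$, $\vartheta=\gamma$ and a constant $T\in(0,\gamma\delta-1)$. For $x(0)=-1$ we get $\psi(0)=0$ and $\psi'(0)=T+1-\gamma\delta<0$. So, for $x(0)$ slightly larger, $\psi(0)>0>\psi(r_1)$ for some $r_1>0$.

Finally, let \eqref{eq:node} hold and $\delta<1+\Gamma/p_*$. Take $\alpha=1$ and $x(0)=-1$. Use $T=1$ and $\vartheta=\gamma$ up to the first zero $r_0$ of $x$, so that $z(r_0)<0$. Afterwards take $\vartheta=0$, which gives $z=z(r_0)e^{-\delta(r-r_0)}$. A large value of $T$ on a short interval $[r_0,r_1]$ makes $x+z$ positive at $r_1$. For $r>r_1$ take $T=0$. The eigenvalues of the $(x,y)$ system are $-(1+\Gamma/p)$, where $p$ runs over the roots of $D$. Hence $x=O(re^{-(1+\Gamma/p_*)r})$, and $x+z$ is negative at some $r_2>r_1$. Both signs persist for small $Q>0$ and for smooth approximations with $T>0$ and $0<\vartheta\le\gamma$. Lemma \ref{lem:real} concludes the proof.\fin

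\begin{rem}\rm
The examples in a) can be put in the form used in \cite{DD}. Outside the bounded sets visited by the potentials and the control, the nonlinearities may be modified so as to be bounded, to have a firing threshold and to satisfy $g_{s\rT}(0)=g_{s\rE}(0)=0$. Adding constants to $G_\rT$, $G_\rI$, $G_\rE$, and compensating in $V_\rI$, $C_\rI$ and $C_\rT$, makes them positive on those sets and the initial state a resting state.\fin
\end{rem}

\begin{thebibliography}{RRR}

\bibitem[BB]{BB} Balde, M., and Boscain, U. (2006). Stability of planar switched systems: the nondiagonalizable case. arXiv:math/0610401.

\bibitem[Ba]{Ba} Barbu, V. (1984). \textit{Optimal Control of Variational Inequalities}. Pitman, Boston.

\bibitem[BS]{BS} Britton, N. F., and Skevington, S. M. (1989). A mathematical model of the gate control theory of pain. \textit{J. Theor. Biol.}, \textbf{137}, 91--105.

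\bibitem[Cl]{Cl} Clarke, F. H. (1983). \textit{Optimization and Nonsmooth Analysis}. Wiley, New York.

\bibitem[DD]{DD} D\'{\i}az, G., and D\'{\i}az, J. I. (2025). A bang-bang optimal control for a nonlinear system modeling the Gate Control Theory of Pain. arXiv:2501.14821.

\bibitem[DCH]{DCH} Drummond, R., Courtier, N. E., Howey, D. A., Couto, L. D., and Guiver, C. (2023). Constrained optimal control of monotone systems with applications to battery fast-charging. arXiv:2301.07461.

\bibitem[ML]{ML} Margaliot, M., and Langholz, G. (2003). Necessary and sufficient conditions for absolute stability: the case of second-order systems. \textit{IEEE Trans. Circuits Syst. I}, \textbf{50}, 227--234.

\bibitem[MW]{MW} Melzack, R., and Wall, P. D. (1965). Pain mechanisms: A new theory. \textit{Science}, \textbf{150}, 971--979.

\bibitem[MS]{MS} Milgrom, P., and Shannon, C. (1994). Monotone comparative statics. \textit{Econometrica}, \textbf{62}, 157--180.

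\bibitem[RRR]{RRR} Ram\'{\i}rez, H., Rapaport, A., and Riquelme, V. (2014). Optimal feedback synthesis and minimal time function for the bioremediation of water resources with two patches. arXiv:1409.8224.

\bibitem[TDJ]{TDJ} Taghavian, H., Drummond, R., and Johansson, M. (2023). When are selector control strategies optimal for constrained monotone systems? arXiv:2312.08829.

\end{thebibliography}
\end{document}
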